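\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[left=3.2cm,right=3.2cm]{geometry}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PI}{\ensuremath{\mathrm{PI}}}
\newcommand{\bi}{\ensuremath{\mathrm{Banzhaf}}}
\newcommand{\shi}{\ensuremath{\mathrm{ShapleyShubik}}}
\newcommand{\bmerge}{\textsc{BeneficialMerge}}
\newcommand{\bsplit}{\textsc{BeneficialSplit}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\pp}{\ensuremath{\mathrm{PP}}}
\newcommand{\nppp}{\ensuremath{\mathrm{NP}^{\mathrm{PP}}}}
\newcommand{\sharpp}{\ensuremath{\mathrm{\#P}}}

\newcommand{\problem}[3]{%
\begin{center}\small
\begin{tabularx}{0.96\textwidth}{lX}
\toprule
\multicolumn{2}{c}{#1}\\
\midrule
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\
\bottomrule
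\end{tabularx}
\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof That Merging and Splitting in Weighted Voting Games
Are Hard for Probabilistic Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players in a weighted voting game may gain power by merging their
weights, or by splitting a weight among false identities. For the
Shapley--Shubik and the probabilistic Banzhaf index, Rey and Rothe
proved that beneficial merging is \pp-complete and that beneficial
splitting is \pp-hard. We give a short proof that starts from the
definition of \pp\ and uses one construction for both indices and both
operations. As in their theorem, two identities suffice for the
Shapley--Shubik index and three for the Banzhaf index. From these
numbers on, splitting into any fixed number of identities is
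\pp-complete if the new weights are given or the weight to be split is
written in unary. The preprint of Rey and Rothe asserts this without
either restriction. Using the same construction, we show that with
binary weights the problem is in fact \nppp-complete, so the
unrestricted assertion holds only if $\pp=\nppp$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a weighted voting game, a group of players can carry a decision when
its total weight reaches a quota. The influence of a player is usually
measured by a power index, such as the Shapley--Shubik
index~\cite{SS54} or the probabilistic Banzhaf index~\cite{DS79}.
Neither index is additive in the weights. Several players may therefore
profit from acting as one, and one player may profit from posing as
several.

The complexity of recognizing such opportunities was studied by Bachrach
and Elkind \cite{BE08}, Aziz et al.~\cite{ABEP11}, and Rey and
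Rothe~\cite{RR10}, who obtained \np-hardness results. Faliszewski and
Hemaspaandra~\cite{FH09} showed that comparing a player's power in two
games is \pp-complete, and conjectured the same for merging two players
under the Shapley--Shubik index. Rey and Rothe~\cite{RR13,RR14} then
proved, for both indices, that beneficial merging is \pp-complete and
that beneficial splitting is \pp-hard and in \nppp. The proof
in~\cite{RR13} starts from the parsimonious \sharpp-completeness of
counting exact covers and subset sums, and passes through three
comparison problems for subset sums. For the Shapley--Shubik index it
normalizes the exact cover instances and goes through the chain again to
keep track of coalition sizes.

We replace this chain by one lemma, which says that the numbers of
coalitions missing the quota by $1,2,3,\dots$ can be prescribed by any
\sharpp\ function, with all these coalitions of the same size. To
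compare two \sharpp\ values $f$ and $g$, we prescribe the numbers
$f,g,f$. The gain from merging players of weight one is then a positive
multiple of $f-g$ for both indices. There are no intermediate problems,
and no completeness result is used. The only tool needed for hardness is
the simulation of polynomial-time computation by circuits. The whole
proof is in Section~\ref{sec:pp}.

One assertion of~\cite{RR13} needs a qualification. Theorems~3.7
and~3.10 there place splitting into a fixed number $m$ of identities in
\pp, by trying all $O(w^m)$ splits of the weight~$w$. This number is
polynomial if $w$ is written in unary, but not if it is written in
binary. The journal version~\cite{RR14} instead states the upper bound
for given new weights. We prove both of these restricted statements. In
Section~\ref{sec:nppp}, which the short proof does not depend on, we
show that some restriction is necessary unless $\pp=\nppp$. With binary
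weights, splitting is \nppp-complete for each fixed $m\geq2$ under the
Shapley--Shubik index, for each fixed $m\geq3$ under the probabilistic
Banzhaf index, and under both indices when $m$ is given in unary. The
last statement was conjectured for the Banzhaf index in~\cite{RR13}.
Kaczmarek and Rothe~\cite{KR24}, who proved \nppp-completeness for
control by adding players, list the gap for splitting as open.

Several ingredients of our proof are known. Attaching light manipulators
to a subset sum instance is the approach
of~\cite{BE08,ABEP11,RR10,RR13}, and our two index calculations in
Section~\ref{sec:pp} are versions of those in~\cite{RR13}. The upper
bounds follow~\cite{FH09,RR13}. Coalitions of a common size were used
for the Shapley--Shubik index by Deng and Papadimitriou~\cite{DP94} and
in~\cite{FH09}. Packing equations into the digits of one number goes
back at least to Karp~\cite{Kar72}, and the linear description of a NAND
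gate is used by Groth, Ostrovsky, and Sahai~\cite{GOS06}. The closest
construction we know is that of Kaczmarek and Rothe~\cite{KR24}, who
encode a CNF formula with two players per variable and with slack
players. What we add is to store part of the circuit's input in the
distance to the quota, and to let the same encoding fix the coalition
size at just over half of the players. These two steps make further
gadgets and padding unnecessary.

\section{Preliminaries}
\label{sec:preliminaries}

A \emph{weighted voting game} (WVG) $\G=(w_1,\dots,w_n;\,q)$ has players
$1,\dots,n$ with nonnegative integer weights, and an integer quota with
$0<q\leq\sum_i w_i$. A coalition $C$ has weight $w(C)=\sum_{i\in C}w_i$,
and we call $q-w(C)$ its \emph{deficit}. A player $i\notin C$ is
\emph{pivotal} for $C$ if $w(C)<q\leq w(C)+w_i$. The \emph{probabilistic
Banzhaf index} and the \emph{Shapley--Shubik index} of $i$ are
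\[
\bi(\G,i)=\sum_C\frac1{2^{n-1}},
\qquad
\shi(\G,i)=\sum_C\frac{|C|!\,(n-1-|C|)!}{n!},
\]
where $C$ ranges over the coalitions for which $i$ is pivotal. These are
the probabilities that $i$ is pivotal for a uniformly random set of
other players and, respectively, for her predecessors in a uniformly
random order. Hence a player of weight zero has index zero and does not
affect the other players' indices. We ignore such players throughout.

\emph{Merging} a coalition replaces it by one player of the same total
weight. \emph{Splitting} a player into $m$ identities replaces her by
$m$ players whose nonnegative integer weights add up to hers. The quota
stays the same in both cases. For either index \PI, we consider the
following problems~\cite{ABEP11,RR13}.

\problem{\PI-\bmerge}
{A WVG and a nonempty coalition $S$.}
{Does the player obtained by merging $S$ have a larger index than the
members of $S$ had in total?}

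\problem{\PI-$m$-\bsplit}
{A WVG and a player $i$.}
{Can $i$ be split into $m$ identities whose indices add up to more than
her original index?}

In \PI-\bsplit, the number $m\geq2$ is part of the input. We take $m$ to
be written in unary, so that the new game can be written down, as is
implicit in the upper bound of~\cite{RR13}. Weights and quotas are
written in binary unless stated otherwise. In the variant \emph{with
given weights}, the input also specifies a split, and the question is
whether that split is beneficial.

A function is in \sharpp\ if it counts the polynomial-length witnesses
accepted by a polynomial-time verifier~\cite{Val79}. A language $L$ is
in \pp~\cite{Gil77} if and only if there are $f,g\in\sharpp$ with
\begin{equation}
\label{eq:pp}
x\in L\iff f(x)>g(x);
\end{equation}
think of the accepting and the rejecting paths of a machine, and
see~\cite{FFK94}. The class \nppp\ is \np\ with a \pp\ oracle. Hardness
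refers to polynomial-time many-one reductions.

We use the textbook simulation of a verifier by a circuit (see,
e.g.,~\cite{Pap94}) in the following form. Fix $h\in\sharpp$. Given $x$
and $r$, one can build in time polynomial in $|x|+r$ a circuit of
two-input NAND gates that reads an $r$-bit number $d$ and a witness, and
that accepts exactly $h(x,d)$ witnesses for each~$d$.

\section{Merging and Splitting Are PP-Hard}
\label{sec:pp}

We first construct the games, and then compute the two indices in them.

\begin{lemma}
\label{lem:deficits}
Fix $h\in\sharpp$. Given a string $x$ and a positive integer $W$ in
binary, one can compute in polynomial time a WVG $\HH$ with $2k-1$
players, for some $k\geq2$, such that for each $d\in\{1,\dots,W\}$
exactly $h(x,d)$ coalitions have deficit~$d$, and all of them have $k$
members.
\end{lemma}

\begin{proof}
Let $B=2^r$ be the least power of two exceeding $\max(W,5)$, and take
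the circuit for $h$, $x$, and~$r$. Introduce a $0/1$ variable for each
input, and two $0/1$ variables $z$ and $s_z$ for each gate~$z$. Let $k$
be the number of these variables, let $d_0,\dots,d_{r-1}$ be the inputs
that hold~$d$, and let $o$ be the output gate. Give every variable $v$
except $o$ a twin~$\bar v$. The resulting $2k-1$ variables are the
players, so a coalition is a $0/1$ assignment. For $1\leq d\leq W$,
consider the equations
\begin{align*}
\textstyle\sum_{i<r}2^i\,\bar d_i&=B-1-d,\\
v+\bar v&=1 &&\text{for each pair of twins,}\\
o&=1,\\
z'+z''+2z+s_z&=3 &&\text{for each gate $z$ with inputs $z',z''$.}
\end{align*}
The last equation says that $z$ and $s_z$ are the two binary digits of
$3-z'-z''$. It thus forces $z=\mathrm{NAND}(z',z'')$ and
determines~$s_z$. The first two lines determine the twins and say that
$\sum_i2^id_i=d$. So there is exactly one solution for each of the
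$h(x,d)$ witnesses accepted with~$d$. Every solution contains $o$ and
one player from each of the $k-1$ pairs, and so has $k$ members.

List the equations as $L_j=b_j$ for $j=0,1,2,\dots$, in the order shown.
Let the weight of a player be her coefficient in $\sum_jB^jL_j$, and put
$q=B-1+\sum_{j\geq1}B^jb_j$. These numbers do not depend on~$d$ and are
computable in polynomial time. The grand coalition reaches the quota,
since it gives $L_0=B-1$ and $L_j\geq b_j$ for all~$j$. A coalition has
deficit $d$ if and only if $\sum_jB^jL_j=\sum_jB^jb_j$. All values $L_j$
and $b_j$ lie in $\{0,\dots,B-1\}$. By uniqueness of base-$B$
expansions, the coalitions of deficit $d$ are therefore exactly the
solutions of the equations.
\end{proof}

For a game $\HH$ from the lemma, let $\HH[u_1,\dots,u_m]$ be the game
obtained by adding players of weights $u_1,\dots,u_m$ and keeping the
quota. We write $\PI[u_1,\dots,u_m]$ for the total index of the added
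players. From now on,
\[
m_0=3\ \text{ if }\PI=\bi,
\qquad
m_0=2\ \text{ if }\PI=\shi.
\]

\begin{theorem}[Rey and Rothe~\cite{RR13,RR14}]
\label{thm:main}
Let \PI\ be either of the two indices.
\begin{enumerate}
\item \PI-\bmerge\ is \pp-complete, even if only $m_0$ players of weight
one merge.
\item For each $m\geq m_0$, \PI-$m$-\bsplit\ is \pp-hard, even if the
player to be split has weight~$m_0$. It is \pp-complete if her weight is
written in unary, and also in the variant with given weights.
\item \PI-\bsplit\ is \pp-hard and belongs to \nppp.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
To evaluate a merge or a given split, we compare two sums of indices in
games with at most $n$ players. After multiplication by $2^nn!$, each
sum counts pairs of a player and a coalition for which she is pivotal,
with integer multiplicities computable in polynomial time. Both sums are
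then \sharpp\ functions, so the comparison is in \pp\ by~\eqref{eq:pp}.
Guessing the split first gives the bound \nppp. If $m$ is fixed and
$w_i$ is unary, we need the disjunction of at most $(w_i+1)^m$
comparisons. It is in \pp\ because \pp\ is closed under polynomial-time
truth-table reductions~\cite{FR96}.

\medskip\noindent\emph{Hardness of merging.}
Let $L\in\pp$ and let $x$ be an input. Write $f=f(x)$ and $g=g(x)$ for
the values in~\eqref{eq:pp}. Lemma~\ref{lem:deficits} with $W=3$ gives a
game $\HH$ in which the numbers of coalitions of deficit $1,2,3$ are
\[
f,\quad g,\quad f.
\]
A single added player of weight $m_0$ is pivotal for the coalitions of
deficit $1,\dots,m_0$. If we add $m_0$ players of weight one instead,
each of them is pivotal exactly when a coalition of $\HH$ of deficit $d$
is joined by $d-1$ of the other added players. Hence
\[
\bi[3]-\bi[1,1,1]
=\frac{f+g+f}{2^{2k-1}}-3\cdot\frac{f+2g+f}{2^{2k+1}}
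=\frac{f-g}{4^k}.
\]
As the coalitions of $\HH$ that are counted have $k$ members, we also
get
\begin{align*}
&\shi[2]-\shi[1,1]\\
&\qquad=\frac{(f+g)\,k!\,(k-1)!}{(2k)!}
-2\cdot\frac{f\,k!\,k!+g\,(k+1)!\,(k-1)!}{(2k+1)!}
=\frac{k!\,(k-1)!}{(2k+1)!}\,(f-g).
\end{align*}
In both cases, merging the $m_0$ added players is beneficial if and only
if $x\in L$.

\medskip\noindent\emph{Hardness of splitting.}
Exchange $f$ and $g$ in the construction. By the same two identities,
splitting the added player of $\HH[m_0]$ into players of weight one is
beneficial if and only if $x\in L$. Up to zero weights, the only other
proper split is that of $3$ into $2$ and $1$, in the Banzhaf case. It
gains nothing. Indeed, if $N_d$ coalitions of $\HH$ have deficit~$d$,
then
\[
\bi[2,1]=\frac{(N_1+2N_2+N_3)+(N_1+N_3)}{2^{2k}}=\bi[3].
\]
This proves hardness for every $m\geq m_0$, whether $m$ is fixed or part
of the input, and whether or not the new weights are given.
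\end{proof}

Since \pp\ contains $\mathrm{coNP}$, membership of any of these problems
in \np\ would collapse the polynomial hierarchy to~\np.

\section{Splitting a Binary Weight Is NP$^{\mathbf{PP}}$-Complete}
\label{sec:nppp}

We now show that the \pp\ upper bound in Theorem~\ref{thm:main}(2)
cannot be expected without a restriction. For this we apply
Lemma~\ref{lem:deficits} with exponentially large~$W$.

\begin{theorem}
\label{thm:nppp}
Let \PI\ be either of the two indices, and let weights be written in
binary. Then \PI-$m$-\bsplit\ is \nppp-complete for each $m\geq m_0$,
and so is \PI-\bsplit. In particular, each of these problems is in \pp\
if and only if $\pp=\nppp$.
\end{theorem}

The proof occupies the rest of this section. Membership was shown above,
so it suffices to prove hardness for fixed $m\geq m_0$. We reduce from
the following problem, which Littman et al.~\cite{LGM98} proved
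\nppp-complete.

\problem{\textsc{E-MajSat}}
{A boolean formula whose variables are divided into two blocks.}
{Is there an assignment to the first block under which more than half of
the assignments to the second block satisfy the formula?}

We may assume that the second block is nonempty, and let $2t$ be the
number of its assignments. Number the assignments to the first block
$1,\dots,Y$, and let $f(y)\leq2t$ count the satisfying extensions of
assignment~$y$. The question is whether $f(y)>t$ for some~$y$. Put
$K=30mYt$.

For each index we will specify $W$ and numbers $N_1,\dots,N_W$. Each
$N_d$ is a nonnegative integer computable in polynomial time, plus
possibly one value $f(y)$ with $y$ computable from~$d$. It is thus a
\sharpp\ function of the instance and~$d$, and Lemma~\ref{lem:deficits}
yields a game $\HH$ with $N_d$ coalitions of deficit~$d$. The reduction
outputs $\HH[W]$ and its added player.

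Let $u$ be a split of $W$ into at most $m$ positive parts. Form a random
set $T$ of identities by including each one independently with
probability~$p$. For the Banzhaf index, put $p=1/2$ and
$\kappa=2^{1-2k}$. For the Shapley--Shubik index, put
$\kappa=k!\,(k-1)!/(2k)!$ and first draw $p\in[0,1]$ with density
$p^k(1-p)^{k-1}/\kappa$. Let $\sigma_i$ be the weight of
$T\smallsetminus\{i\}$, and define
\[
I_d=\sum_i\Pr[\sigma_i<d\leq\sigma_i+u_i].
\]
Grouping the coalitions for which an identity is pivotal by their part
in $\HH$ gives $\PI[u]=\kappa\sum_{d=1}^WN_dI_d$. For the
Shapley--Shubik index this uses the common size $k$ and, as
in Owen~\cite{Owe72}, the formula
\begin{equation}
\label{eq:beta}
\int_0^1p^\alpha(1-p)^\beta\,\mathrm{d}p
=\frac{\alpha!\,\beta!}{(\alpha+\beta+1)!}.
\end{equation}
The unsplit player has $I_d=1$ for all~$d$. So $u$ is beneficial if and
only if
\[
\Delta=\sum_{d=1}^WN_d\,(I_d-1)
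\]
is positive. Note that $I_d\leq m$. In both constructions, a small term
$e_d$ of $N_d$ encodes the instance, and multiples of $K$ penalize
splits of an unwanted shape. We write $[P]$ for $1$ if the statement $P$
holds and for $0$ otherwise.

\subsection{The Probabilistic Banzhaf Index}

Let $W=4Y+3$. Put $e_1=t$ and $e_{2y+1}=f(y)$ for $1\leq y\leq Y$, let
all other $e_d$ be zero, and set
\[
N_d=e_d+K\,[d=2]+4mK\,[d\text{ is odd}].
\]
Since $\sum_de_d\leq3Yt$, the first term contributes at most $K/10$
to~$\Delta$.

Consider the third term. The sum of $I_d$ over odd $d$ is the expected
total number of odd integers in the intervals
$(\sigma_i,\sigma_i+u_i]$. For even $u_i$, the interval contains $u_i/2$
odd integers. For odd $u_i$, it contains $(u_i+1)/2$ if $\sigma_i$ is
even and $(u_i-1)/2$ otherwise. As $W$ is odd, some part is odd. If
several parts are odd, every $\sigma_i$ is even with probability $1/2$,
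and the sum is $W/2$. There are $(W+1)/2$ odd values of~$d$, so
\[
\Delta\leq K/10+mK-2mK<0.
\]
We may therefore assume that exactly one part is odd. Then the sum is
$(W+1)/2$, and the third term contributes nothing.

Next, let $j\geq1$ parts be at least two. At most one part equals one,
so $T$ has weight at least two exactly if it contains one of those $j$
parts. Thus $I_2=j/2^{j-1}$. If $j\geq3$, then
$\Delta\leq K/10-K/4<0$. If $j\leq2$, the second term contributes
nothing either.

A split into at most two parts has $I_d=1$ for all~$d$, and hence
$\Delta=0$. This leaves the splits $(1,a,b)$ with even $2\leq a\leq b$.
Since $a+b=4Y+2$, these are given by $a=2y$ for $1\leq y\leq Y$, and
they have $b\geq2Y+2$. Naming the identities by their weights, we obtain
the following values.
\begin{center}\small
\begin{tabular}{llc}
\toprule
Range of $d$ & $T$ has weight at least $d$ iff it contains & $I_d$\\
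\midrule
$d=1$ & $1$ or $a$ or $b$ & $3/4$\\
$2\leq d\leq a$ & $a$ or $b$ & $1$\\
$d=a+1$ & $b$, or both $1$ and $a$ & $5/4$\\
$a+2\leq d\leq b$ & $b$ & $1$\\
$d=b+1$ & $b$, and at least one of $1$ and $a$ & $5/4$\\
$b+2\leq d\leq a+b$ & $a$ and $b$ & $1$\\
$d=W$ & $1$ and $a$ and $b$ & $3/4$\\
\bottomrule
\end{tabular}
\end{center}
Therefore
\[
\Delta=\frac{e_{a+1}+e_{b+1}-e_1-e_W}{4}=\frac{f(y)-t}{4},
\]
and a beneficial split exists if and only if $f(y)>t$ for some~$y$.

\subsection{The Shapley--Shubik Index}

Let $W=4Y$. For $1\leq y\leq Y$, put
\[
e_{2y-1}=e_{W+1-2y}=t,
\qquad
e_{2y}=e_{W+2-2y}=f(y),
\]
and set $N_d=e_d+K\,[d\in\{1,W\}]$. Since $\sum_de_d\leq6Yt$, the first
term contributes at most $K/5$ to~$\Delta$.

For a split into $j$ positive parts, \eqref{eq:beta} shows that
$I_1+I_W$ equals
\[
\lambda_j=j\cdot\mathrm{E}\bigl[(1-p)^{j-1}+p^{j-1}\bigr]
=\frac{j\,(k-1)!\,(k+j-2)!}{\kappa\,(2k+j-2)!}.
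\]
As $k\geq2$, we have
\[
\lambda_3=\frac{3(k+1)}{2k+1}\leq\frac95
\qquad\text{and}\qquad
\frac{\lambda_{j+1}}{\lambda_j}=1-\frac{(j-1)(k-1)}{j\,(2k+j-1)}\leq1.
\]
Thus every split with $j\geq3$ has
$\Delta\leq K/5+K(\lambda_j-2)\leq0$.

It remains to consider the splits $(a,W-a)$ with $1\leq a\leq2Y$. Here
$I_d=2\,\mathrm{E}[1-p]$ for $d\leq a$, $I_d=2\,\mathrm{E}[p]$ for
$d>W-a$, and $I_d=1$ in between. Since $\mathrm{E}[p]=(k+1)/(2k+1)$,
\[
(2k+1)\,\Delta=\sum_{d=1}^a(N_{W+1-d}-N_d).
\]
The two copies of $K$ cancel. The summand is $f(y)-t$ for $d=2y-1$ and
$t-f(y)$ for $d=2y$. So the sum is zero for even $a$, and it is $f(y)-t$
for $a=2y-1$. Again, a beneficial split exists if and only if $f(y)>t$
for some~$y$. This completes the proof of Theorem~\ref{thm:nppp}.\qed

\section{Conclusions and Open Questions}
\label{sec:conclusions}

For the Shapley--Shubik and the probabilistic Banzhaf index, the
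\pp-hardness of merging and splitting follows from one encoding of
circuits by weights, in which three coalition counts are prescribed.
Prescribing exponentially many counts shows that deciding whether a
binary weight has a beneficial split is \nppp-complete, already for two
and three identities, respectively.

Our argument does not cover the normalized Banzhaf index, which Rey and
Rothe~\cite{RR13} also ask about. Its denominator depends on how often
each player of $\HH$ is pivotal, and Lemma~\ref{lem:deficits} controls
only the coalitions just below the quota. Can the lemma be strengthened
to control that denominator as well?

\end{document}
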